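# Sharp Generalization Bounds for Multi-Class Model Reuse with Fixed and Learned Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Zhan, Jiang and Zhou bound the generalization gap of multi-class model reuse by $C_1/N+C_2\sqrt{\epsilon_0/N}$, where $\epsilon_0$ is the risk of the reused model. Under their assumptions, we determine the worst-case expected gap up to universal constants, jointly in all parameters of the problem. With the other parameters fixed, it has order $\epsilon_0^{3/4}/\sqrt N+\epsilon_0^{1/2}/N$. Thus the expected gap is $\mathcal O(1/N)$ already for $\epsilon_0=\mathcal O(N^{-2/3})$, and this threshold is exact. The loss need not be convex or smooth. The paper has four parts. We first prove the upper bound, in expectation and with high probability (cf. Section 1). We then derive the matching lower bound (cf. Section 2). Next, we extend the upper bound to a heterogeneous prior whose semantic map is learned from the same sample (cf. Section 3). Last, we discuss the scope of the results (cf. Section 4).

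## 1 Theoretical Analysis of Model Reuse with a Fixed Prior

We work in the setting of [1]. A $C$-class sample $\mathbf z_i=(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,N$, is drawn i.i.d., with $\mathbf x_i\in\mathbb R^d$, $\|\mathbf x_i\|\le\chi$, and label vector $\mathbf y_i\in\{-1,1\}^C$. The loss $\ell:\mathbb R^C\to[0,M]$ is $L$-Lipschitz for the Euclidean norm. For $W\in\mathbb R^{d\times C}$, let $\ell_W(\mathbf z)=\ell(W^\top\mathbf x-\mathbf y)$. We write $P$ and $P_N$ for the population and sample averages, and set $\epsilon(W)=P\ell_W$ and $\epsilon_N(W)=P_N\ell_W$.

A prior $W_0$ with risk $\epsilon_0=\epsilon(W_0)$ is reused by solving

$$\min_W\ \epsilon_N(W)+\lambda\|W-W_0\|_F^2 .\tag{1}$$

Every solution belongs to

$$\mathcal W=\Big\{W:\ \|W-W_0\|_F\le\sqrt{\epsilon_N(W_0)/\lambda},\ \ \epsilon_N(W)\le\epsilon_N(W_0)\Big\}.$$

We study the gap $\mathcal G=\sup_{W\in\mathcal W}[\epsilon(W)-\epsilon_N(W)]$. Theorem 1 of [1] states that, with probability at least $1-\delta$,

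$$\mathcal G\le\frac{(\frac23M+4MLC\chi)\log(1/\delta)}N+\Big(\frac{4LC\chi+2}{\sqrt\lambda}+\sqrt{2M\log(1/\delta)}\Big)\sqrt{\frac{\epsilon_0}N}.\tag{2}$$

To describe the exact rate, fix a risk level $r>0$ and define

$$R=L\chi\sqrt{\frac r\lambda},\qquad p_0=\frac rM+\frac{r\sqrt d}R+\frac{Cd}N,\qquad v=\min\Big\{d,\ \log\Big(e+\frac1{p_0}\Big)\Big\},$$

$$S=R\sqrt{\frac{C+v}{Cd}},\qquad \Gamma=MCd\,\log\Big(1+\frac SM\Big),\qquad \Psi(a)=\sqrt{\frac{ra}N}+\frac aN .$$

The rate is

$$\Phi(r)=\min\Big\{M,\ R,\ R\sqrt{C/N},\ \Psi(\Gamma)\Big\},\qquad\Phi(0)=0.\tag{3}$$

Throughout, $0<\delta<1$ and $t=\log(3/\delta)$. The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants.

**Theorem 1.** For every problem as above,

$$\mathbb E\,\mathcal G\lesssim\Phi(\epsilon_0).\tag{4}$$

Moreover, let $r=\epsilon_0+Mt/N$. With probability at least $1-\delta$, every $W\in\mathcal W$ satisfies

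$$\epsilon(W)\le\epsilon_N(W)+c\,\Phi(r)+c\sqrt{Mrt/N}.\tag{5}$$

The proof has four steps. We first cut the loss into layers that are nearly nonnegative, so that the risk itself controls their total variance. We then compute the cost of these layers for a Frobenius ball, which gives the new term $\Psi(\Gamma)$. The third step obtains the other terms of Eq. 3 with known tools. The last step accounts for the randomness of $\mathcal W$.

*Proof:* Write $D=Cd$, $\sigma=R/\sqrt d\le S$, and $\Delta(W)=(P-P_N)(\ell_W-\ell_{W_0})$. We will use

$$\Gamma\asymp D\min\{M,S\}\log(e+S/M)\gtrsim\min\{M,R\}.\tag{6}$$

**Step 1: chaining with increasing layers.**

**Lemma 1.** Fix $r>0$ with $r\ge\epsilon_0$, a set $\mathcal K$ of matrices, and $s_0>0$ such that $|\ell_W-\ell_{W_0}|\le s_0$ for all $W\in\mathcal K$. Put $s_j=2^{-j}s_0$. Let $\pi_j$ and $\rho_{W,j}$, $j\ge1$, be distributions on $\mathbb R^{d\times C}$ that do not depend on the sample. Suppose that, for all $W\in\mathcal K$ and all $\mathbf z$,

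$$\sum_{j\ge1}s_j\,\mathrm{KL}(\rho_{W,j}\|\pi_j)\le A,\qquad \sum_{j\ge1}\frac1{s_j}\,\mathbb E_{V\sim\rho_{W,j}}\big(|\ell_V(\mathbf z)-\ell_W(\mathbf z)|-s_j\big)_+^2\le\zeta .$$

Set $\mathcal E=(A+s_0\log(4/\delta))/N$. With probability at least $1-\delta$, every $W\in\mathcal K$ with $\epsilon_N(W)\le r$ satisfies

$$\Delta(W)\lesssim\sqrt{(r+\zeta)\mathcal E}+\mathcal E .$$

*Proof of Lemma 1.* For real $y$, we have $(1-y+y^2/2)(1+y+y^2/2)=1+y^4/4\ge1$. Hence $e^{-y-y^2/2}\le1-y+y^2/2$. For any bounded $h$ and $\theta>0$, independence then gives

$$\mathbb E\exp\Big(N\theta(P-P_N)h-\tfrac12N\theta^2(P+P_N)h^2\Big)\le1 .$$

Let $h$ depend on a parameter with a fixed distribution $\pi$. Integrate over $\pi$, and apply Markov's inequality and the variational formula for KL. With probability at least $1-\delta'$, simultaneously for all distributions $\rho$ of the parameter,

$$(P-P_N)\mathbb E_\rho h\le\frac\theta2(P+P_N)\mathbb E_\rho h^2+\frac{\mathrm{KL}(\rho\|\pi)+\log(1/\delta')}{\theta N}.\tag{7}$$

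For matrices $V_0=W_0,V_1,V_2,\dots$, define

$$g_j=(\ell_{V_j}-3s_j)_+,\qquad h_0=g_0-\ell_{W_0},\qquad h_j=g_j-g_{j-1}\quad(j\ge1).$$

Given $W$, draw $V_j\sim\rho_{W,j}$ independently for $j\ge1$, and write $\mathbb E_V$ for the expectation over these draws. Put $e_j=(|\ell_{V_j}-\ell_W|-s_j)_+$, so that $e_0=0$. Since $\mathbb E_V|g_j-\ell_W|\le4s_j+\sqrt{\zeta s_j}$, we have, uniformly in $\mathbf z$,

$$\ell_W-\ell_{W_0}=\sum_{j\ge0}\mathbb E_Vh_j .$$

Let $\tilde\ell_j$ be the point of $[\ell_W-s_j,\ell_W+s_j]$ nearest to $\ell_{V_j}$, and let $\tilde g_j=(\tilde\ell_j-3s_j)_+$. Then $|g_j-\tilde g_j|\le e_j$, and for $j\ge1$,

$$(\ell_W-8s_j)_+\le\tilde g_{j-1}\le(\ell_W-4s_j)_+\le\tilde g_j\le(\ell_W-2s_j)_+ .$$

So the increments $\tilde g_j-\tilde g_{j-1}$ lie in $[0,6s_j]$, and their sum is at most $\ell_W$. Consequently,

$$h_j^2\le18s_j(\tilde g_j-\tilde g_{j-1})+3e_j^2+3e_{j-1}^2\qquad(j\ge1).$$

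Also $h_0=-\min\{\ell_{W_0},3s_0\}$, so $h_0^2\le3s_0\ell_{W_0}$. Together these give

$$\sum_{j\ge0}\frac{\mathbb E_Vh_j^2}{s_j}\le18\ell_W+3\ell_{W_0}+9\zeta .\tag{8}$$

Apply Eq. 7 to each $h_j$ with $\delta'=2^{-j-1}\delta$ and $\theta=\eta/(9s_j)$, where $\eta=\min\{1/2,\sqrt{\mathcal E/(r+\zeta)}\}$. For $j\ge2$, the parameter is $(V_{j-1},V_j)$, and we use $\pi_{j-1}\otimes\pi_j$ and $\rho_{W,j-1}\otimes\rho_{W,j}$. For $j=1$ the parameter is $V_1$, and for $j=0$ there is none. Summing and using Eq. 8,

$$\Delta(W)\le\eta\big[(P+P_N)(\ell_W+\ell_{W_0})+\zeta\big]+18\,\mathcal E/\eta .$$

Finally,

$$(P+P_N)(\ell_W+\ell_{W_0})=\Delta(W)+2\epsilon_N(W)+2\epsilon_0\le\Delta(W)+4r.$$

Since $\eta\le1/2$, rearranging proves the lemma. $\square$

We will use Gaussian perturbations. Let $G$ be a $d\times C$ matrix of independent standard normal entries. For $y\ge0$, Gaussian concentration gives $\Pr(\|G^\top\mathbf x\|>\chi(\sqrt C+y))\le e^{-y^2/2}$. Take $s>0$, $u\ge0$, $a=2(\sqrt C+\sqrt u)$ and $V=W+sG/(L\chi a)$. Then

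$$\mathbb E\big(|\ell_V-\ell_W|-s\big)_+^2\le\frac{s^2}{a^2}\int_0^\infty2y\,e^{-(2\sqrt u+y)^2/2}\,dy\le\frac{s^2}2e^{-2u}.\tag{9}$$

**Step 2: the cost of a Frobenius ball.** Fix $r>0$ with $r\ge\epsilon_0$. Let $\mathcal K$ be the ball of radius $B=\sqrt{r/\lambda}$ around $W_0$. We may take $s_0=\min\{M,R\}$. Define

$$b=p_0\min\{M,\sigma\},\qquad u_j=\log\Big(e+\frac{s_j}b\Big),\qquad a_j=2\Big(\sqrt C+\sqrt{\min\{u_j,d\}}\Big),\qquad\tau_j=\frac{s_j}{L\chi a_j}.$$

Let $G'$ be $G$ conditioned on $\|G\|_{\rm op}\le2(\sqrt C+\sqrt d)$. This event is symmetric, so $\mathbb EG'=0$. It has probability at least $1/2$, because $\mathbb E\|G\|_{\rm op}\le\sqrt C+\sqrt d$. Take $\rho_{W,j}$ to be the law of $W+\tau_jG'$.

If $u_j\ge d$, this perturbation never changes the loss by more than $s_j$. Otherwise Eq. 9 applies, and conditioning costs at most a factor of two. So we can take

$$\zeta=\sum_{j\ge1}s_je^{-2u_j}\le\sum_{j\ge1}\min\Big\{s_j,\frac{b^2}{s_j}\Big\}\le4b\le8r+\frac{4D\min\{M,\sigma\}}N\lesssim r+\frac\Gamma N .$$

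Next put $y_j=B^2/(D\tau_j^2)$ and $\pi_j=\mathcal N(W_0,(1+y_j)\tau_j^2I)$. At the point $W+\tau_jG'$,

$$\log\frac{d\rho_{W,j}}{d\pi_j}\le\log2+\frac D2\log(1+y_j)-\frac{\|G'\|_F^2}2+\frac{\|W-W_0+\tau_jG'\|_F^2}{2(1+y_j)\tau_j^2}.$$

The cross term has mean zero, and the total coefficient of $\|G'\|_F^2$ is negative. Using $y/(1+y)\le\log(1+y)$, we obtain

$$\mathrm{KL}(\rho_{W,j}\|\pi_j)\le\log2+D\log(1+y_j).$$

Since $s_j\le M$, we have $e+s_j/b\le(e+1/p_0)\max\{1,s_j/\sigma\}$. Thus $\min\{u_j,d\}\le v+\sqrt{s_j/\sigma}$, and

$$y_j=\frac{R^2a_j^2}{Ds_j^2}\le8(S/s_j)^2+8(S/s_j)^{3/2}.$$

Split $\sum_js_j\log(1+y_j)$ into two parts.

- Scales $s_j>S$ occur only if $S<M$. They contribute at most $16\sum_{s_j>S}S^{3/2}s_j^{-1/2}\lesssim S$.
- The other scales satisfy $s_j\le\min\{M,S\}$. They contribute at most $\sum s_j\log(17S^2/s_j^2)\lesssim\min\{M,S\}\log(e+S/M)$.

By Eq. 6, Lemma 1 applies with $A\lesssim\Gamma$. With probability at least $1-\delta/3$,

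$$\Delta(W)\lesssim\Psi(\Gamma+s_0t)\lesssim\min\{t\,\Psi(\Gamma),\ \Psi(\Gamma)+\Psi(Mt)\}\tag{10}$$

for all $W\in\mathcal K$ with $\epsilon_N(W)\le r$.

**Step 3: the terms that do not involve $d$.** We quote two results.

**Lemma 2.** (i) [2] For $L$-Lipschitz functions $\phi_i:\mathbb R^C\to\mathbb R$, a class of $\mathbb R^C$-valued functions $f$, and independent random signs $\xi_i,\xi_{ik}$,

$$\mathbb E\sup_f\sum_i\xi_i\phi_i(f(\mathbf x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,k}\xi_{ik}f_k(\mathbf x_i).$$

(ii) [3] Let $Y=\sup_f(P-P_N)f$ over a separable class of real functions with $|f|\le M$ and $Pf^2\le\nu^2$. With probability at least $1-e^{-t}$, we have $Y\le2\mathbb EY+\sqrt{2\nu^2t/N}+3Mt/N$.

Symmetrization, part (i) and the Cauchy–Schwarz inequality give

$$\mathbb E\sup_{\mathcal K}\Delta\le\mathcal R:=2\sqrt2\,R\sqrt{C/N}.$$

Since $|\ell_W-\ell_{W_0}|\le R$, the bounded differences inequality shows that, with probability at least $1-\delta/3$,

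$$\sup_{\mathcal K}\Delta\le\mathcal R+R\sqrt{2t/N}\lesssim tR\sqrt{C/N}.\tag{11}$$

For a localized version, we rescale as in [4]. Put $b'=64(r+\mathcal R+Mt/N)$ and

$$f_W=\frac{\ell_W-\ell_{W_0}}{\max\{1,\epsilon(W)/b'\}}.$$

Since $P(\ell_W-\ell_{W_0})^2\le M(\epsilon(W)+r)$, we have $Pf_W^2\le2Mb'$. Since $\sup_{\mathcal K}\Delta\ge0$, rescaling does not increase the supremum. By part (ii), with probability at least $1-\delta/3$,

$$\sup_{\mathcal K}(P-P_N)f_W\le2\mathcal R+2\sqrt{Mb't/N}+3Mt/N\le b'/2 .$$

On this event, consider $W\in\mathcal K$ with $\epsilon_N(W)\le\epsilon_N(W_0)$. If $\epsilon(W)>b'$, then $\epsilon(W)-r\le\Delta(W)\le\epsilon(W)/2$, which gives the contradiction $\epsilon(W)\le2r$. So the denominator of $f_W$ is one, and

$$\Delta(W)\lesssim R\sqrt{C/N}+\Psi(Mt).\tag{12}$$

**Step 4: the random set $\mathcal W$.** Let $Z=\sup_{\mathcal W}\Delta\ge0$, so that $\mathcal G=Z+\epsilon_0-\epsilon_N(W_0)$. On the event $\{\epsilon_N(W_0)\le r\}$, we have $\mathcal W\subseteq\mathcal K$ and $Z\le2\min\{M,R\}$. Which term attains the minimum in Eq. 3 does not depend on the sample. By Eqs. 10–12, each of the inequalities

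$$Z\lesssim t\,\Phi(r),\qquad Z\lesssim\Phi(r)+\Psi(Mt)\tag{13}$$

therefore holds on this event, outside a set of probability $\delta/3$.

For $k\ge1$, replacing $r$ by $kr$ multiplies $R$ by $\sqrt k$ and increases $p_0$. It thus multiplies $S$ and $\Gamma$ by at most $\sqrt k$, and

$$\Phi(kr)\le k^{3/4}\Phi(r).\tag{14}$$

To prove Eq. 5, let $r=\epsilon_0+Mt/N$. By Bernstein's inequality, with probability at least $1-2\delta/3$,

$$\epsilon_N(W_0)\le2\epsilon_0+2Mt/N,\qquad\epsilon_0-\epsilon_N(W_0)\lesssim\sqrt{Mrt/N}.\tag{15}$$

Now use the second inequality of Eq. 13 at level $2r$, together with Eq. 14.

To prove Eq. 4, assume $\epsilon_0>0$, since otherwise $\mathcal G=0$ almost surely. Take $r=3\epsilon_0/\delta$. Markov's inequality and Eqs. 13–14 give, for every $\delta$,

$$\Pr\Big(Z>c\log(3/\delta)\,(3/\delta)^{3/4}\,\Phi(\epsilon_0)\Big)\le\delta .$$

This bound on the quantiles is integrable over $\delta\in(0,1)$. Hence $\mathbb E\mathcal G=\mathbb EZ\lesssim\Phi(\epsilon_0)$. $\blacksquare$

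Using $\log(1+y)\le y$ in the definition of $\Gamma$ gives a simpler consequence:

$$\mathbb E\,\mathcal G\lesssim\frac{C_3\,\epsilon_0^{1/2}}N+\frac{\sqrt{C_3}\;\epsilon_0^{3/4}}{\sqrt N},\qquad C_3=L\chi\sqrt{\frac{Cd\,(C+v)}\lambda}.\tag{16}$$

Since $v\le d$, the factor $C_3$ is bounded independently of $N$ and $\epsilon_0$. With the other parameters fixed, the expected gap is therefore $\mathcal O(1/N)$ once $\epsilon_0=\mathcal O(N^{-2/3})$. A bound of order $\sqrt{\epsilon_0/N}$ requires $\epsilon_0=\mathcal O(1/N)$ for the same conclusion.

**Remark 1.** The strongest earlier bounds we know under these assumptions come from two methods. Vector contraction [2] gives $R\sqrt{C/N}$, so replacing $C$ by $\sqrt C$ in Eq. 2 is not new. Localization [4] with a parameter count gives $\Psi(Cd\min\{M,R\})$ up to logarithms. Theorem 1 can beat both by a power of $N$. For example, take $C=2$, $M=L=\chi=1$, $d\asymp\sqrt N$ and $\lambda=\epsilon_0=N^{-3/4}$. Neither method gives better than $N^{-1/2}$. At fixed confidence, Eq. 5 gives $N^{-3/4}\sqrt{\log N}$.

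**Remark 2.** Other improvements rely on further assumptions. The transfer bounds of [5] need a smooth loss, and the logarithmic class dependence in [6] needs an $\ell_\infty$-Lipschitz loss. Stability bounds [7], [8] concern the output of a stable algorithm and do not cover all of $\mathcal W$. Srebro, Sridharan and Tewari [9] show that non-smooth Lipschitz losses admit no dimension-free fast rate, even at zero risk. Eq. 3 quantifies how a finite dimension restores one.

**Remark 3.** Lemma 1 builds on PAC-Bayesian and stochastic chaining [10], [11], on Gaussian perturbation with a margin [12], and on an exponential inequality as in [13]. Failed perturbations enter our bound only through a variance term. Larsen and Schalburg [14] use a related cancellation, at a single scale, for halfspaces. The ingredient added here is the shift $3s_j$, which orders the layers and yields Eq. 8.

**Remark 4.** The term $Mt/N$ inside $\Phi(r)$ in Eq. 5 accounts for the random radius of $\mathcal W$. Eq. 2 has no counterpart to it, and as stated it can fail for small $\delta$ and $\lambda$.

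To see this, take $C=2$, $\ell(\mathbf u)=\min\{1,\|\mathbf u\|\}$, $\lambda=N^{-2}$, and $\mathbf x=(\mathbf e_i,1)$ with $i$ uniform on $\{1,\dots,2N\}$. Independently, let the class be 2 with probability $2/N^2$ and 1 otherwise. Let $W_0$ always output the label vector of class 1. With probability at least $(2/N)(1-2/N)$, exactly one training example has class 2, and the radius of $\mathcal W$ is then $\sqrt N$. Adding a unit vector to the rows of $N$ unobserved features gives a member of $\mathcal W$ with gap at least $1/2-o(1)$. At $\delta=1/N$, however, the right side of Eq. 2 is $\mathcal O(N^{-1/2})$.

## 2 Derivation of the Matching Lower Bound

This section shows that every part of Eq. 3 is necessary, including both logarithms.

**Theorem 2.** Let $N,C,d$ be positive integers, let $L,\chi,\lambda,M>0$, and let $0<r\le M/2$. There is a problem with these parameters and $\epsilon_0=r$ for which

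$$\Pr\big(\mathcal G\ge c\,\Phi(r)\big)\ge c\qquad\text{and}\qquad\mathbb E\,\mathcal G\gtrsim\Phi(r).$$

If also $\delta<c$ and $r\ge Mt/N$, there is such a problem for which $\mathcal G\gtrsim\Phi(r)+\sqrt{Mrt/N}$ with probability greater than $\delta$.

By Eq. 14, the last statement matches Eq. 5 in the indicated range. The proof has three steps. We first show that one loss can imitate a different loss on each example. We then build a problem in which many separate choices can each overfit. Last, we tune this problem to reach $\Phi(r)$.

*Proof:* We repeatedly use two standard facts. A Lipschitz function from a subset of a Euclidean space to $[0,M]$ extends to the whole space with the same constant and range. A maximal $s$-separated subset of a ball of radius $\varrho$ in $\mathbb R^k$ has at least $(\varrho/s)^k$ points.

**Step 1: two tools.**

**Lemma 3.** Let $\omega$ range over a finite probability space. Let $\mathbf q_\omega\in\mathbb R^d$ be unit vectors, and let $\phi_\omega:\mathbb R^C\to[0,M]$ be 1-Lipschitz. For any $B>0$, there are examples $\mathbf z_\omega$, a prior $W_0$, and an $L$-Lipschitz loss $\ell:\mathbb R^C\to[0,M]$ such that

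$$\ell_W(\mathbf z_\omega)=\phi_\omega(U^\top\mathbf q_\omega),\qquad U=\tfrac12L\chi(W-W_0),$$

whenever $\|W-W_0\|_F\le B$.

*Proof of Lemma 3.* Choose distinct $\theta_\omega\in[1/2,1]$, put $\mathbf x_\omega=\chi\theta_\omega\mathbf q_\omega$, and assign any labels. The instances are distinct, so some vector $\mathbf w$ has distinct inner products with them. Let $W_0$ be a multiple of $\mathbf w\mathbf e_1^\top$ so large that the points $\mathbf c_\omega=W_0^\top\mathbf x_\omega-\mathbf y_\omega$ are more than $2\chi B+M/L$ apart. For $\|\mathbf u\|\le\chi B$, set $\ell(\mathbf c_\omega+\mathbf u)=\phi_\omega(L\mathbf u/(2\theta_\omega))$. This function is $L$-Lipschitz on the union of these balls, and we extend it. $\square$

Next, let $X$ be binomial with success probability $0<p\le1/2$ and mean $\mu$. Klein and Young [15] prove that $\Pr(X\le(1-\theta)\mu)\ge e^{-9\theta^2\mu}$ when $0<\theta\le1/2$ and $\theta^2\mu\ge3$. It follows that, for all $h\ge1$,

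$$\Pr\Big(X\le\mu-\tfrac13\min\{\mu,\sqrt{\mu h}\}\Big)\ge e^{-27-h}.\tag{17}$$

Indeed, if $\mu\le\max\{12,h/2\}$, use $\Pr(X=0)\ge e^{-2\mu}$. Otherwise take $\theta^2\mu=\max\{3,h/9\}$.

**Step 2: a selection problem.**

**Lemma 4.** Let $0<s\le M/2$, and let $K,J$ be positive integers with $H:=K\log(eJ)\le N$. Put $\beta=\min\{1/2,r/s\}$ and $\varrho=R/(2\sqrt K)$. Assume one of the following.

**(A)** $K\le d$, and there are $\mathbf a_1,\dots,\mathbf a_J\in\mathbb R^C$ of norm at most $\varrho$ such that $\mathbf 0,\mathbf a_1,\dots,\mathbf a_J$ are pairwise at least $s$ apart.

**(B)** For some integer $k$ and some $0<\gamma\le1/2$,

$$K\le C\lfloor d/k\rfloor,\qquad s\le\gamma\varrho,\qquad J(\beta+H/N)\le1,$$

and there are unit vectors $\mathbf a_1,\dots,\mathbf a_J\in\mathbb R^k$ with $\langle\mathbf a_j,\mathbf a_l\rangle\in[1/2,1-\gamma]$ for $j\ne l$.

Then there is a problem with $\ell_{W_0}\equiv r$ for which, with probability at least $c$,

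$$\mathcal G\gtrsim s\big(\sqrt{\beta H/N}+H/N\big).\tag{18}$$

*Proof of Lemma 4.* Put $n=N/K$ and $h=\log(eJ)$, so that $1\le h\le n$. Let $p=\beta$ if $\beta>h/(64n)$, and let $p=h/(32n)$ otherwise. In both cases $p\le\min\{1/2,\beta+H/N\}$.

An outcome $\omega=(i,\xi)$ consists of a uniform *cell* $i\in\{1,\dots,K\}$ and an independent *pattern* $\xi\in\{0,1\}^J$. Under (A), the coordinates of $\xi$ are independent Bernoulli$(p)$ variables. Under (B), $\xi=\mathbf e_j$ with probability $p$ for each $j$, and $\xi=\mathbf 0$ otherwise.

A *selection* assigns a candidate $j(i)\in\{1,\dots,J\}$ to some of the cells. We construct $\mathbf q_\omega$ and $\phi_\omega$ so that each selection corresponds to a matrix $U$ with $\|U\|_F\le R/2$ and

$$\phi_\omega(U^\top\mathbf q_\omega)=\begin{cases}r+s(\xi_{j(i)}-\beta)&\text{if cell }i\text{ has a candidate},\\ r&\text{otherwise}.\end{cases}\tag{19}$$

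All these values lie in $[0,M]$ and differ by at most $s$.

Under (A), row $i$ of $U$ is $\mathbf a_{j(i)}$, or zero if there is no candidate. Take $\mathbf q_\omega=\mathbf e_i$, $\phi_\omega(\mathbf 0)=r$ and $\phi_\omega(\mathbf a_j)=r+s(\xi_j-\beta)$, and extend $\phi_\omega$.

Under (B), form $\lfloor d/k\rfloor$ disjoint blocks of $k$ features. Give each cell its own pair of a block and a column. The corresponding part of $U$ is $\varrho\,\mathbf a_{j(i)}$, or zero if there is no candidate. The vector $\mathbf q_\omega$ is supported on the cell's block, where it equals $\mathbf a_l$ if $\xi=\mathbf e_l$ and $\mathbf a_1$ if $\xi=\mathbf 0$. The function $\phi_\omega$ reads only the coordinate of the cell's column, and it takes the following values:

- $r$ at $0$;
- $r-s\beta$ on $[\varrho/2,(1-\gamma)\varrho]$;
- $r+s(\mathbf 1\{\xi\ne\mathbf 0\}-\beta)$ at $\varrho$.

These three sets are at least $s$ apart, so a 1-Lipschitz extension exists. Eq. 19 thus holds in both cases.

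Apply Lemma 3 with $B=\sqrt{r/\lambda}$. Then $\ell_{W_0}\equiv r$, so every selection satisfies the norm constraint in $\mathcal W$. Let $n_i$ count the training examples in cell $i$, and let $n_{ij}$ count those among them with $\xi_j=1$. Selecting $j$ in cell $i$ adds $s(n_{ij}-\beta n_i)/N$ to the empirical risk and $s(p-\beta)/K$ to the expected risk.

The Paley–Zygmund and Markov inequalities give $\Pr(n/2\le n_i\le16n)\ge1/8-1/16$. Condition on such a value of $n_i$, and define success as follows.

- If $\beta>h/(64n)$, candidate $j$ *succeeds* when $n_{ij}$ satisfies the event in Eq. 17. Here $\mu=\beta n_i\ge h/128$.
- Otherwise, $j$ succeeds when $n_{ij}=0$. This has probability at least $e^{-2pn_i}\ge e^{-h}$. Here $p-\beta\ge h/(64n)$.

In either case, a successful candidate does not increase the empirical risk. It increases the gap by at least a constant times

$$\frac sK\big(\sqrt{\beta h/n}+h/n\big)=\frac sK\big(\sqrt{\beta H/N}+H/N\big).$$

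Given $n_i$, the counts $n_{ij}$ are independent under (A) and multinomial under (B). Multinomial counts are negatively associated [16], so in both cases $\Pr(n_{ij}>a\text{ for all }j)\le\prod_j\Pr(n_{ij}>a)$ for every $a$. Some candidate therefore succeeds with conditional probability at least

$$1-\exp(-Je^{-27-h})=1-\exp(-e^{-28}).$$

The fraction of cells with a successful candidate has mean at least a universal constant $c$. It is therefore at least $c/2$ with probability at least $c/2$. Selecting a successful candidate in each such cell gives a member of $\mathcal W$ that satisfies Eq. 18. $\square$

**Step 3: choice of parameters.** Recall that $D=Cd$ and $\sigma=R/\sqrt d$. Put $\alpha=S/\sigma=\sqrt{1+v/C}$. Let $v_0$ be a large universal constant, fixed in Case 2.

*Case 1: $v<v_0C$ or $\sigma\ge\alpha M$.* We have $\log(1+\alpha y)\le\alpha\log(1+y)$ for all $y\ge0$, and $\log(1+\alpha y)\le2\log(1+y)$ for $y\ge\alpha$. Hence

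$$\Gamma\lesssim MD\log(1+\sigma/M).$$

Take $K=\min\{d,\lceil N/C\rceil\}\le N$ and $s=\frac12\min\{M,\varrho\}$. A maximal separated set containing the origin shows that (A) holds for all $J$ up to some integer $J_{\max}\ge\frac12(\varrho/s)^C\ge1$. Choose the largest such $J$ with $H\le N$. Consecutive values of $\log(eJ)$ have ratio below two. Thus either $H\ge N/2$, or $J=J_{\max}$ and $H\ge KC\log(\varrho/s)\ge KC\log2$.

If $H\ge N/2$, Eq. 18 gives

$$\mathcal G\gtrsim s\gtrsim\min\{M,R,R\sqrt{C/N}\}\ge\Phi(r).$$

If $H<N/2$, then $KC<N$, so $K=d$ and $\varrho=\sigma/2$. Hence $sH\gtrsim MD\log(1+\sigma/M)\gtrsim\Gamma$. Two possibilities remain.

- If $r\le s$, then $\beta\ge r/(2s)$. Eq. 18 gives $\mathcal G\gtrsim\Psi(sH)\gtrsim\Psi(\Gamma)$.
- If $r>s$, then $s<M/2$, so $s=\sigma/4$ and $\beta=1/2$. Eq. 18 gives $\mathcal G\gtrsim\sigma\sqrt{D/N}=R\sqrt{C/N}$.

*Case 2: $v\ge v_0C$ and $\sigma<\alpha M$.* The implicit constants in this case do not depend on $v_0$. Put $\Lambda=\log(e+S/M)$. Since $S/M<\alpha^2\le2v$, we have $1\le\Lambda\le v/2$ for large $v_0$. Choose

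$$k=\lceil v/\Lambda\rceil\le d,\qquad K=C\lfloor d/k\rfloor\asymp D\Lambda/v,\qquad J=\lfloor e^{v/8}\rfloor .$$

Then $H\asymp D\Lambda$.

The ball of radius $1/2$ in $\mathbb R^{k-1}$ contains at least $e^{\Lambda(k-1)/4}\ge J$ points that are $\frac12e^{-\Lambda/4}$-separated. Lift them to the unit sphere by $\mathbf w\mapsto(\mathbf w,\sqrt{1-\|\mathbf w\|^2})$. Their pairwise inner products lie in $[1/2,1-\gamma]$ with $\gamma=e^{-\Lambda/2}/8$. Since $v\ge C$ and $\sqrt\Lambda\le e^{\Lambda/2}$,

$$\gamma\varrho\gtrsim e^{-\Lambda/2}R\sqrt{\frac v{D\Lambda}}\gtrsim Se^{-\Lambda}\gtrsim\min\{M,S\}.$$

So $s=c\min\{M,S\}$ satisfies $s\le\gamma\varrho$ and $s\le M/2$ for a small constant $c$.

The definition of $v$ gives $p_0\le1/(e^v-e)\le2e^{-v}$. Also $r/s\lesssim p_0$ and $H/N\lesssim\Lambda p_0$. Therefore

$$J(r/s+H/N)\lesssim v\,e^{-7v/8}.$$

Fix $v_0$ so large that the left side is at most $1/2$. Then $\beta=r/s$, $H\le N$, and (B) holds. By Eq. 6, $sH\asymp\Gamma$, so Eq. 18 gives $\mathcal G\gtrsim\Psi(\Gamma)$.

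In both cases, $\mathcal G\gtrsim\Phi(r)$ with constant probability. Since $\ell_{W_0}\equiv r$ and $W_0\in\mathcal W$, we always have $\mathcal G\ge0$. The bound in expectation follows.

For the last statement, apply Lemma 3 with $\phi_\omega\equiv M$ with probability $r/M$, and $\phi_\omega\equiv0$ otherwise. Then $\mathcal G\ge r-MX/N$, where $X$ is binomial with mean $\mu=Nr/M\ge t$. Put $h=\log(1/\delta)-28$. For small $\delta$, we have $\max\{1,t/2\}\le h\le\mu$. By Eq. 17, $\mathcal G\gtrsim\sqrt{Mrt/N}$ with probability at least $e\delta$. Use this problem if $\sqrt{Mrt/N}\ge\Phi(r)$, and the previous one otherwise. $\blacksquare$

With the other parameters fixed, Theorems 1 and 2 show that the worst-case expected gap has order $\epsilon_0^{3/4}/\sqrt N+\epsilon_0^{1/2}/N$ for $\epsilon_0\le M/2$. In particular, the threshold $N^{-2/3}$ cannot be relaxed.

**Remark 5.** The idea of encoding an example's identity through $W_0$ comes from Magen and Shamir [17]. Schliserman and Koren [18] combine it with a block construction, and prove that the contraction rate $\sqrt{C/N}$ is tight up to logarithms for convex losses when $d\asymp N$. Construction (A) follows their approach. Construction (B) exploits unobserved examples, as does the margin lower bound of [19]. Theorem 2 adds the dependence on $d$, $M$ and the risk of the prior, with no logarithmic slack.

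## 3 Theoretical Analysis of Model Reuse with a Learned Semantic Map

The theorem of [1] assumes a fixed prior, whereas the ReForm algorithm of that paper also learns a transport plan between two feature sets. With $d_1$ old and $d_2$ new task-specific features, its prior is

$$W_0(T)=[\hat W^{\rm shared};\ d_2T\hat W^{\rm old}],\qquad T\in\mathcal T=\{T\ge0:\ T\mathbf 1=\mathbf 1/d_2,\ T^\top\mathbf 1=\mathbf 1/d_1\}.$$

For a cost matrix $Q$, let $\kappa(T)=\lambda_2(\langle T,Q\rangle-\min_{T'\in\mathcal T}\langle T',Q\rangle)$. We keep the loss assumptions of Section 1, with $d$ the total number of current features, and consider

$$F(W,T)=\epsilon_N(W)+\lambda\|W-W_0(T)\|_F^2+\kappa(T).$$

The next result holds for any compact $\mathcal T$, any continuous $W_0(\cdot)$ and any continuous $\kappa\ge0$. Write $w(\mathcal K)=\mathbb E\sup_{V\in\mathcal K}\langle G,V\rangle$ for the Gaussian width.

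**Theorem 3.** Fix $T_*\in\mathcal T$, and put

$$r=\epsilon(W_0(T_*))+\kappa(T_*)+Mt/N,\qquad w_r=w\big(\{W_0(T):\kappa(T)\le2r\}\big),$$

$$\Gamma'=L\chi\sqrt{C+\log N}\,\Big(w_r+\sqrt{Cdr/\lambda}\Big).$$

With probability at least $1-\delta$, every pair with $F(W,T)\le F(W_0(T_*),T_*)$ satisfies

$$\epsilon(W)-\epsilon_N(W)\lesssim\frac{\Gamma'}N+\sqrt{\frac{r\,(\Gamma'+Mt)}N}.$$

This includes every minimizer of $F$. The learner need not know $T_*$.

The proof again uses Lemma 1. We now build each $\pi_j$ by denoising the preceding scale.

*Proof:* Put $W_0=W_0(T_*)$. By Eq. 15, with probability at least $1-2\delta/3$, we have $F(W_0,T_*)\le2r$ and $(P-P_N)\ell_{W_0}\lesssim\sqrt{Mrt/N}$. Every $W$ in the statement then has $\epsilon_N(W)\le2r$ and lies in the deterministic compact set

$$\mathcal K=\big\{W_0(T)+U:\ \kappa(T)\le2r,\ \|U\|_F\le\sqrt{2r/\lambda}\big\}.$$

This set contains $W_0$, and its width $w$ satisfies $0<w\le w_r+\sqrt{2Cdr/\lambda}$.

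Take $s_0=M$ and $a=2(\sqrt C+\sqrt{\log N})$. For every integer $j$, put $\tau_j=2^{-j}M/(L\chi a)$ and $\rho_{W,j}=\mathcal N(W,\tau_j^2I)$. By Eq. 9, we may take $\zeta=M/N\le r$.

Let $\Pi$ be a measurable nearest-point map onto $\mathcal K$. Choose $j_0\le0$ with $\mathrm{diam}(\mathcal K)^2\le2\tau_{j_0}w$. Define a Markov chain by

$$Y_{j_0}\sim\mathcal N(W_0,\tau_{j_0}^2I),\qquad Y_j\mid Y_{j-1}\sim\mathcal N(\Pi(Y_{j-1}),\tau_j^2I),$$

and let $\pi_j$ be the law of $Y_j$. For $W\in\mathcal K$, put

$$k_j=\mathrm{KL}(\rho_{W,j}\|\pi_j),\qquad m_j=\mathbb E\|\Pi(W+\tau_jG)-W\|_F^2 .$$

Compare $\rho_{W,j-1}\otimes\rho_{W,j}$ with the law of $(Y_{j-1},Y_j)$. Data processing and the chain rule give $k_j\le k_{j-1}+m_{j-1}/(2\tau_j^2)$. Hence

$$\tau_{j_0}k_{j_0}\le w,\qquad\tau_jk_j\le\tfrac12\tau_{j-1}k_{j-1}+m_{j-1}/\tau_{j-1}\quad(j>j_0).\tag{20}$$

To sum the last terms, consider

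$$f(\tau)=\max_{V\in\mathcal K}\Big[\langle G,V-W\rangle-\frac{\|V-W\|_F^2}{2\tau}\Big].$$

It lies between $0$ and $\max_{V\in\mathcal K}\langle G,V-W\rangle$, and the maximum is attained at $\Pi(W+\tau G)$. Substituting this point into $f(2\tau)$ gives

$$f(2\tau)-f(\tau)\ge\frac{\|\Pi(W+\tau G)-W\|_F^2}{4\tau}.$$

Telescoping and taking expectations yields $\sum_jm_j/\tau_j\le4w$. Summing Eq. 20 over finite ranges then gives $\sum_{j\ge j_0}\tau_jk_j\le10w$.

So Lemma 1 applies at level $2r$, with failure probability $\delta/3$ and $A=10L\chi aw\lesssim\Gamma'$. Adding $(P-P_N)\ell_{W_0}$ and using $Mt/N\le r$ completes the proof. $\blacksquare$

**Remark 6.** The width $w_r$ measures the price of learning the map. Let $\nu$ be the largest row norm of $\hat W^{\rm old}$. Each transported row is a convex combination of old rows, so for every $Q$,

$$w_r\le d_2\nu\sqrt{\min\{C,2\log d_1\}}.$$

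Suppose further that $\lambda_2>0$ and that $Q$ has a unique optimal plan $T_0$. Since $\mathcal T$ is a polytope, $\kappa(T)\ge\gamma\sum_{i,j}|(T-T_0)_{ij}|$ for some $\gamma>0$. The Gaussian maximal inequality then gives

$$w_r\le(2r/\gamma)\,d_2\nu\sqrt{2\log(2d_1d_2)}.$$

As $r\to0$, this is of lower order than $\sqrt{Cdr/\lambda}$. The exponent $3/4$ in the complexity term therefore persists when the map is learned.

**Remark 7.** The inequality $\sum_jm_j/\tau_j\le4w$ is a dyadic form of the identities between Gaussian width and projection error in Pathak and Zhivotovskiy [20] and Zadik [21]. Lemma 1 converts it into a fast rate for non-smooth losses.

## 4 Discussion

**When the new term matters.** For $N\le Cd$, Eq. 6 shows that $\Phi\asymp\min\{M,R,R\sqrt{C/N}\}$. In this range, Theorem 2 says that the contraction bound and the trivial bounds cannot be improved. For larger samples and an accurate prior, the rate is $\Psi(\Gamma)$.

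**What is sharp.** The expected gap is determined for all parameter values with $\epsilon_0\le M/2$. The high-probability bound is matched for $Mt/N\le\epsilon_0\le M/2$ and $\delta$ below a universal constant. Its term $\sqrt{M\epsilon_0t/N}$ is the sampling error of $W_0$ itself, which is why the threshold $N^{-2/3}$ is stated in expectation. The convention in [1] of a constant last feature is not needed for the upper bounds. It can be added to the lower-bound problems at the cost of one dimension and of replacing $\chi^2$ by $\chi^2+1$.

**What is not claimed.** Like Eq. 2, the lower bounds concern all of $\mathcal W$. They use non-convex losses and priors of large norm, so a particular loss or the exact minimizer of Eq. 1 may do better. We do not claim that Theorem 3 is optimal for each cost matrix, and we have not optimized the universal constants.
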